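# Gambling on Causal Influences When the Racetrack Sees the Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed information (DI) is the rate at which causal side information makes a gambler's wealth grow, and the sample path causal measure of Schamberg and Coleman is the expected gain on a single race. Both statements assume a racetrack that learns nothing from the bets. We ask how much of the DI the gambler keeps when the odds may respond to earlier bets. The guaranteed growth rate is the largest partial ("stale history") DI attained by a randomized causal function of the side information. For finite first order Markov pairs with positive transitions, we give a single-letter necessary and sufficient condition for this rate to equal the partial DI itself. For regular stationary Gaussian pairs, we determine the rate exactly, over all nonlinear and time-varying strategies, through a convex problem in $H^\infty$. In the limit of long lookahead we solve this problem in closed form. If there is no feedback and $\gamma$ is the coherence, the DI rate is the frequency average of $\log\cosh(\operatorname{artanh}\gamma)$, whereas the gambler keeps $\log\cosh$ of the frequency average of $\operatorname{artanh}\gamma$.

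**Index Terms.** Directed Information, Granger Causality, Kelly Gambling, Repeated Games, Hardy Spaces.

## I. Introduction

Measures of causal influence in the sense of Granger [1] compare two forecasts of a process $X$, one made with the past of a second process $Y$ and one made without it. Gambling puts a price on the difference. If $X_i$ is the winner of a horse race and $Y$ is a stream of private tips, then the tips raise the growth rate of wealth by the directed information (DI) rate from $Y$ to $X$ [2]–[4].

Schamberg and Coleman [5] refined this picture in two ways. They introduced a sample path causal measure and showed that it is the expected gain on an individual race. For a separate purpose, namely bounding the DI when $X$ is not Markov, they introduced a partial DI in which the less informed forecaster is given a stale history of $Y$. They left its operational significance as a direction for further study.

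In the betting model of [4] and [5], the odds depend only on earlier winners. A racetrack, however, also has a record of earlier bets. Those bets were computed from the tips, so the record is a stale history of $Y$ whose content the gambler controls. This suggests the question that we study: *"How much of the directed information can a gambler keep if the racetrack is watching?"*

A gambler who uses everything they know today improves the track's forecast tomorrow. It may pay to hold information back, or to bluff. Our main result resolves this tradeoff for stationary Gaussian processes. Its simplest form concerns processes without feedback and tips that arrive well in advance. Let $\gamma(\omega)$ be the magnitude of the coherence between $X$ and $Y$. The DI rate is

$$\int_{-\pi}^{\pi}\log\cosh\big(\operatorname{artanh}\gamma(\omega)\big)\,\frac{d\omega}{2\pi},$$

and we show that the best rate an observed gambler can guarantee is

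$$\log\cosh\left(\int_{-\pi}^{\pi}\operatorname{artanh}\gamma(\omega)\,\frac{d\omega}{2\pi}\right).\tag{1}$$

The cost of being watched is therefore the gap in Jensen's inequality for $\log\cosh$.

Our contributions are the following:

- An operational meaning for partial DI, with an exact criterion for when it is the optimal growth rate of a finite Markov pair.
- The optimal growth rate for every regular stationary Gaussian pair and every lookahead, including a proof that stationary linear strategies are optimal.
- The closed form (1) and its extension to processes with feedback.
- A proof that, in Gaussian noise, the same spectral formula bounds the rate for non-Gaussian tips, and an explicit solution for first order autoregressions.

Section II reviews earlier work. Section III defines the growth rate and relates it to partial DI. Section IV states the main theorems, Section V treats two model classes, and Section VI discusses what remains open. The main proofs are in the appendices.

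### A. Notation and Definitions

The processes $X$ and $Y$ are jointly stationary and indexed by $\mathbb Z$. We write $X^i=(\dots,X_{i-1},X_i)$ and $X_j^i=(X_j,\dots,X_i)$. Logarithms are natural.

Either $X$ has a finite alphabet, or it is real valued with finite variance and $H(X_i\mid X^{i-1},Y^{i-1})>-\infty$. In the real case $H$ is differential entropy and distributions are given by densities. The DI rate and the partial DI rate with one sample withheld are

$$\bar I\triangleq I(X_i;Y^{i-1}\mid X^{i-1}),\qquad \bar I_P\triangleq I(X_i;Y_{i-1}\mid X^{i-1},Y^{i-2}).$$

For random variables, $\langle A,B\rangle=E[A\bar B]$ and $\|A\|^2=E|A|^2$.

For a function $F$ on the unit circle, $\int F$ is its average and $F_k$ is its $k$th Fourier coefficient. All filters have real coefficients. The space $H^\infty$ consists of the bounded $F$ with $F_k=0$ for $k<0$. Such a function satisfies

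$$\log|F_0|\le\int\log|F|,\tag{2}$$

and a nonzero $F$ is *outer* if equality holds. We use standard facts about outer functions from [6] and about linear prediction from [7]. Identities on the circle hold almost everywhere.

## II. Related Work

### A. Directed Information and Gambling

Kelly [2] identified mutual information as the value of side information in independent races. Permuter, Kim, and Weissman [4] showed that Massey's DI [3] takes its place for processes with memory, and they also considered tips with lookahead. The sample path causal measure of [5] is

$$C_{Y\to X}(i)=D\big(p(\cdot\mid x^{i-1},y^{i-1})\,\big\|\,p(\cdot\mid x^{i-1})\big),$$

and its mean is $\bar I$. Adding $y^{i-2}$ to the conditioning in the second argument gives the partial causal measure, whose mean is $\bar I_P$. The recent monograph [8] covers both gambling and partial DI, the latter as a tool for estimation. In these gambling results the odds do not react to the gambler.

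### B. Granger Causality

For Gaussian processes, $2\bar I$ is the Granger causality [9]. Geweke [10] introduced a frequency-domain version, which in the notation of Section IV-B is $-\log(1-\gamma^2)$. Our closed form depends only on this function and on $\bar I$.

### C. Repeated Games and Insider Trading

The conflict between using and revealing information is the subject of the theory of Aumann and Maschler [11]. Renault [12] proved that a value exists in finite games whose private state follows a Markov chain. Computing it is difficult: Hörner et al. [13] solve one two-state example for a range of its parameters. The reduction of such a game to a choice of what to reveal is standard, and Proposition 1 is its form for logarithmic payoffs.

In Kyle's model of insider trading [14], Huddart, Hughes, and Levine [15] showed that disclosure of past trades leads the insider to add noise to them. This is the closest economic precedent for our question. It concerns a single fixed asset value and linear profit. Bookmakers who react to bets are studied in [16] for spread betting and in [17] for worst-case profit. To our knowledge, neither the connection with partial DI nor a spectral solution such as (1) has appeared before.

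## III. The Growth Rate of an Observed Gambler

Let $U$ be private randomness, uniform on $[0,1]$ and independent of $(X,Y)$. Race $i$ proceeds as follows.

1. The track chooses a distribution $q_i$ as a function of the earlier winners $X^{i-1}$ and earlier bets $b_1^{i-1}$. It offers odds $1/q_i(x)$ on outcome $x$.
2. The gambler divides their wealth according to a distribution $b_i$, chosen as a function of $(X^{i-1},Y^{i-1},U)$.
3. The wealth is multiplied by $b_i(X_i)/q_i(X_i)$.

We require $E\log b_i(X_i)>-\infty$. The *guaranteed growth* over $n$ races is

$$V_n\triangleq\sup_{b}\inf_{q}\sum_{i=1}^nE\log\frac{b_i(X_i)}{q_i(X_i)}.$$

Thus the track may know the gambler's strategy, but sees neither $Y$ nor $U$. If $q_i$ could depend only on $X^{i-1}$, this quantity would be $n\bar I$.

A *signal* is a sequence $S_1,S_2,\dots$, with values in standard Borel spaces, such that $S_i$ is a function of $(X^{i-1},Y^{i-1},U)$. Its partial DI to $X$ is

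$$J_n(S)\triangleq\sum_{i=1}^nI(X_i;S_i\mid X^{i-1},S_1^{i-1}).$$

**Proposition 1.** *We have $V_n=\sup_SJ_n(S)$. The rate $\bar V\triangleq\lim V_n/n$ exists and satisfies $\bar I_P\le\bar V\le\bar I$.*

The proof is in Appendix B-A. A gambler using the signal $S$ bets $b_i=p(\cdot\mid X^{i-1},S_1^i)$. Against the odds given by $q_i=p(\cdot\mid X^{i-1},S_1^{i-1})$, the expected gain conditional on $(X^{i-1},S_1^i)$ is exactly the partial causal measure from $S$ to $X$.

We call the choice $b_i=p(\cdot\mid X^{i-1},Y^{i-1})$ *Kelly betting*. It always guarantees at least $\bar I_P$.

**Remark 1.** Suppose $(S_i)_{i\in\mathbb Z}$ is jointly stationary with $X$ and each $S_i$ is available before race $i$. Taking its whole past $S^1$ as the first signal gives $\bar V\ge I(X_0;S_0\mid X^{-1},S^{-1})$.

### A. Two Examples

*1) Tips that expire.* In the "IID influences" and "perturbed cross copying" examples of [5], $X_i$ is independent of $Y^{i-2}$ given $X^{i-1}$. Hence $\bar I_P=\bar V=\bar I$, and being watched costs nothing.

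*2) Tips that arrive early.* Let $Y$ be iid, and let $X_i$ be the output of a memoryless channel with input $Y_{i-2}$. Then $\bar I_P=0$, while the signal $S_i=Y_{i-2}$ gives $\bar V=\bar I$. The maximization over signals therefore cannot be dropped.

## IV. Computing the Growth Rate

### A. Finite-Alphabet Markov Processes

Let $(X,Y)$ be jointly first order Markov on finite alphabets. Start the chain from $X_0=x$ and $Y_0\sim\nu$, and define

$$\Delta(x,\nu)\triangleq I(Y_0;X_2\mid X_1)-I(Y_0;X_1).$$

This is what a withheld tip will be worth in the following race, less what it is worth now.

**Theorem 1.** *Suppose that all transition probabilities are positive. Then $\bar V=\bar I_P$ if and only if $\Delta(x,\nu)\le0$ for every $x$ and $\nu$. In that case Kelly betting is optimal.*

The proof is in Appendix C-A. The condition is a conditional version of the "more capable" order on channels [18].

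For example, let $Y$ be a binary Markov chain that flips with probability $\epsilon\in(0,1)$. Let $X_i$ be $Y_{i-1}$ flipped independently with probability $\delta\in(0,1)$. Conditional independence and data processing give

$$I(Y_0;X_2\mid X_1)\le I(Y_0;X_2)\le I(Y_0;X_1).$$

Thus $\bar V=H_b(\epsilon+\delta-2\epsilon\delta)-H_b(\delta)$, where $H_b$ is the binary entropy. The DI rate of the same pair involves the entropy rate of a hidden Markov process.

### B. Gaussian Processes

Now let $X$ and $Y$ be scalar, zero mean, and jointly Gaussian. We assume that the pair is *regular*, meaning that it has a spectral density matrix with integrable log determinant. Define three prediction errors, each scaled to unit variance:

- the *noise* $N_i$, from predicting $X_i$ given $(X^{i-1},Y^{i-1})$;
- the *tip* $T_i$, from predicting $Y_{i-1}$ given $(X^{i-1},Y^{i-2})$;
- the *restricted error* $R_i$, from predicting $X_i$ given $X^{i-1}$.

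By the Wold decomposition, the $N_i$ and $T_i$ are independent standard normal variables. The gambler's history $(X^{i-1},Y^{i-1})$ is equivalent to $(N^{i-1},T^i)$, and $X^i$ is equivalent to $R^i$. Moreover,

$$R_i=\sum_{k\ge0}\big(\alpha_kN_{i-k}+\beta_kT_{i-k}\big),\qquad \alpha_0=e^{-\bar I}.\tag{3}$$

Since $R$ is white, the filters $\alpha(z)=\sum\alpha_kz^k$ and $\beta(z)=\sum\beta_kz^k$ satisfy $|\alpha|^2+|\beta|^2=1$ on the circle. We set $\gamma\triangleq|\beta|$.

A gambler with *lookahead* $L\ge0$ knows $(N^{i-1},T^{i+L})$ before race $i$. This is the game of Section III with enlarged side information, and we denote its rate by $\bar V_L$. In particular $\bar V_0=\bar V$. Lookahead does not change the gambler's conditional law of $X_i$, so it changes neither $C_{Y\to X}(i)$ nor $\bar I$.

We say that there is *no feedback* if $Y_i$ is independent of $X^i$ given $Y^{i-1}$. Then $T$ is the innovation process of $Y$ alone, lookahead $L$ means knowing $Y^{i+L-1}$, and $\gamma$ is the magnitude of the ordinary coherence.

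Let $\mathcal K_L$ be the set of pairs of filters $(\phi,\psi)$ such that

$$|\phi|^2+|\psi|^2\le1,\qquad \phi\in H^\infty,\qquad z^L\psi\in H^\infty,\qquad \rho\triangleq\alpha\bar\phi+\beta\bar\psi\in H^\infty.\tag{4}$$

**Theorem 2.** *For every regular Gaussian pair and every $L\ge0$,*

$$\bar V_L=\log\left(\frac{2}{\alpha_0}\max_{(\phi,\psi)\in\mathcal K_L}\phi_0\rho_0-1\right).$$

*The rate is attained by a scalar signal that is jointly stationary and Gaussian with $(X,Y)$.*

The proof is in Appendix C-B. The set $\mathcal K_L$ is convex, and $\phi_0$ and $\rho_0$ are linear in $(\phi,\psi)$. Both may be taken positive, so the problem is to maximize the concave function $\log\phi_0+\log\rho_0$. Our main result solves it in the limit of long lookahead.

**Theorem 3.** *For every regular Gaussian pair, $\bar V_L$ is nondecreasing in $L$ and converges to*

$$\bar V_\infty=\log\cosh\left(\bar I+\int\log(1+\gamma)\right).\tag{5}$$

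*In particular, (5) is an upper bound on the rate at every lookahead.*

The proof is in Appendix C-C.

**Corollary 1.** *If $\alpha$ is outer, and in particular if there is no feedback, then $\bar V_\infty$ is given by (1). For any regular pair, $\bar V_\infty=\bar I$ if and only if $\alpha$ is constant.*

*Proof.* Put $\vartheta=\operatorname{artanh}\gamma$. Then $\log\cosh\vartheta=-\log|\alpha|$ and $\log(1+\gamma)=\vartheta-\log\cosh\vartheta$. By (2), the number $\iota=\bar I-\int\log\cosh\vartheta$ is nonnegative, and it is zero exactly when $\alpha$ is outer. Therefore

$$\bar V_\infty=\log\cosh\Big(\iota+\int\vartheta\Big)\le\iota+\log\cosh\int\vartheta\le\iota+\int\log\cosh\vartheta=\bar I.$$

Equality holds throughout exactly when $\iota=0$ and $\vartheta$ is constant, that is, when $\alpha$ is constant.

Without feedback, $N_0$ lies in the closed span of $(R^0,T^0)$. Being orthogonal to $T$, it lies in the closed span of the variables $\sum_k\alpha_kN_{j-k}$ with $j\le0$. Hence $\alpha$ is outer by Beurling's theorem. ∎

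## V. Results

### A. Tips Observed in Additive Noise

Let $X_i=Y_{i-1}+N_i$, where $N$ is iid standard normal and independent of $Y$. Suppose $Y$ is Gaussian with spectral density $f$ and $\log f$ is integrable. Then $\gamma^2=f/(1+f)$.

A Kelly bet reveals $Y_{i-1}$, so its guaranteed rate is $\bar I_P$, which the Kolmogorov–Szegő formula evaluates. The three rates compare as follows. The last column gives the leading term when $f$ is replaced by $\epsilon f$ and $\epsilon\to0$.

| Gambler | Growth rate | Weak tips |
|---|---|---|
| Observed, Kelly betting | $\frac12\log\big(1+\exp\int\log f\big)$ | $\frac\epsilon2\exp\int\log f$ |
| Observed, optimal, $L\to\infty$ | $\log\cosh\int\operatorname{arsinh}\sqrt f$ | $\frac\epsilon2\big(\int\sqrt f\big)^2$ |
| Unobserved | $\frac12\int\log(1+f)$ | $\frac\epsilon2\int f$ |

For weak tips, the rates are proportional to the power means of the spectrum of orders $0$, $1/2$, and $1$.

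The differences can be large. Let $f=8$ on half of the frequencies, and let $f$ tend to zero on the other half. The three rates tend to $0$, $\frac12\log2$, and $\frac12\log3$. Kelly betting loses its entire advantage, while a strategic gambler retains half a bit per race.

The upper bound does not require Gaussian tips. It applies, for instance, when $Y$ is a function of a finite ergodic Markov chain.

**Proposition 2.** *In the additive model, let $Y$ be any stationary zero mean process with finite variance and spectral density $f$. Even if the gambler knows the entire path of $Y$ in advance, the guaranteed rate is at most $\log\cosh\int\operatorname{arsinh}\sqrt f$.*

The proof is in Appendix B-B.

### B. First Order Autoregressions

Consider a stable autoregression driven by independent standard normal variables:

$$X_i=aX_{i-1}+\mu Y_{i-1}+N_i,\qquad Y_i=cX_{i-1}+\lambda Y_{i-1}+T_{i+1}.$$

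Here $\bar I_P=\frac12\log(1+\mu^2)$.

**Proposition 3.** *Without lookahead,*

$$\bar V=\begin{cases}\dfrac12\log(1+\mu^2),&\lambda^2\le1+\mu^2,\\[2mm]\log\dfrac{1+\mu^2+\lambda^2}{2|\lambda|},&\lambda^2>1+\mu^2.\end{cases}$$

*In the first case Kelly betting is optimal. In the second, an optimal signal is the current value $Y_{i-1}$ plus independent Gaussian noise.*

The proof is in Appendix B-C. The second case requires feedback. It occurs in stable models, for example when $a=-\lambda$ and $c=-\lambda^2/\mu$.

Now take $a=c=0$, $\mu\ne0$, and $0<|\lambda|<1$. Proposition 3 gives $\bar V_0=\bar I_P$. The table, applied to $\mu Y$, gives $\bar V_\infty>\bar I_P$, because $\operatorname{arsinh}\sqrt f$ is strictly convex in $\log f$. Lookahead therefore has positive value to an observed gambler, although it leaves the sample path causal measure unchanged on every path.

## VI. Discussion

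Once the odds can respond to past bets, partial DI replaces DI as the quantity that a gambler maximizes. Theorem 1 identifies the positive Markov pairs for which no signal improves on the partial DI of $Y$ itself. For Gaussian pairs, Theorems 2 and 3 give the optimum and show how it depends on the way causal influence is spread over frequencies.

Several problems remain. We have not computed $\bar V$ for finite Markov pairs that fail the condition of Theorem 1, and the experience of [13] suggests that this may be hard. If bets are disclosed $k$ races later, the proof of Proposition 1 leads to partial DI with $k$ samples withheld, but our Gaussian solution covers only $k=1$. Finally, [5] considers a gambler who sits out races whose expected gain does not cover the track's take. Against an observant track, sitting out is itself informative, and the best such policy is unknown.

## Appendix A: Useful Lemmas

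Given a signal, we write

$$\mathcal A_i=\sigma(X^{i-1},S_1^i),\qquad\mathcal G_i=\sigma(X^i,S_1^i).$$

The $i$th term of $J_n(S)$ is then $H(X_i\mid\mathcal G_{i-1})-H(X_i\mid\mathcal A_i)$.

We first bound the gain on one race by second moments. We use Stam's inequality [19]: a smooth density with finite variance and Fisher information $\mathcal J$ has entropy at least $\frac12\log(2\pi e/\mathcal J)$, with equality for Gaussian densities.

**Lemma 1.** *Let $\mathcal G\subset\mathcal A$ be $\sigma$-fields. Let $R=M+\alpha_0N$, where $\alpha_0>0$, $M$ is square integrable, and $N$ is standard normal and independent of $(\mathcal A,M)$. Put*

$$A=R-E[R\mid\mathcal G],\qquad B=E[N\mid\mathcal A,R].$$

*Then $E[A\mid\mathcal G]=E[B\mid\mathcal G]=0$, $\langle A,B\rangle=\alpha_0$, and*

$$H(R\mid\mathcal G)-H(R\mid\mathcal A)\le\log\frac{\|A\|\,\|B\|}{\alpha_0}.$$

*Equality holds if $M$, $N$, and the variables generating $\mathcal G$ and $\mathcal A$ are jointly Gaussian.*

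*Proof.* The conditional means vanish by the tower property. Since $A$ is measurable with respect to $(\mathcal A,R)$, we have $\langle A,B\rangle=\langle A,N\rangle=\alpha_0$.

The Gaussian maximum entropy bound and Jensen's inequality give

$$H(R\mid\mathcal G)\le\tfrac12\log\big(2\pi e\|A\|^2\big).$$

Given $\mathcal A$, the density of $R$ is a mixture of normal densities of variance $\alpha_0^2$. Differentiating the mixture shows that its score at $R$ is $-E[R-M\mid\mathcal A,R]/\alpha_0^2=-B/\alpha_0$. Stam's inequality and Jensen's inequality give

$$H(R\mid\mathcal A)\ge\tfrac12\log\big(2\pi e\,\alpha_0^2/\|B\|^2\big).$$

Subtracting proves the bound. In the Gaussian case both conditional laws are normal with nonrandom variances, so every step is an equality. ∎

The next lemma records two forms of Buzano's inequality [20].

**Lemma 2.** *(i) Let $A$ and $B$ be vectors in a real Hilbert space with $\langle A,B\rangle>0$. For every unit vector $\xi$,*

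$$2\langle A,\xi\rangle\langle\xi,B\rangle-\langle A,B\rangle\le\|A\|\,\|B\|.$$

*Equality holds when $\xi$ is proportional to $A/\|A\|+B/\|B\|$.*

*(ii) Let $u$, $v$, and $\xi$ be unit vectors in a complex Hilbert space, and put $h=\langle u,\xi\rangle\langle\xi,v\rangle$. Then $|h|+|\langle u,v\rangle-h|\le1$.*

*Proof.* For (i), the reflected vector $2\langle A,\xi\rangle\xi-A$ has norm $\|A\|$. Apply Cauchy–Schwarz to its inner product with $B$. When $\xi$ is the bisector, the reflected vector points along $B$.

For (ii), put $r=|\langle u,\xi\rangle|$ and $s=|\langle\xi,v\rangle|$. The number $\langle u,v\rangle-h$ is the inner product of the components of $u$ and $v$ orthogonal to $\xi$. Its modulus is at most $\sqrt{(1-r^2)(1-s^2)}\le1-rs$. ∎

We now extract an orthonormal sequence from an arbitrary strategy. This is the step that handles nonlinear and time-varying signals.

**Lemma 3.** *Let $R_i$ be square integrable and equal to a positive constant times $X_i$ plus a function of $X^{i-1}$. Suppose that, for some $\alpha_0>0$, the gambler's information before race $i$ determines $R_i-\alpha_0N_i$, where $N_i$ is standard normal and independent of that information. Then for every signal there are orthonormal variables $\xi_1,\dots,\xi_n$ such that $\xi_i$ is $\mathcal G_i$-measurable, $E[\xi_i\mid\mathcal G_{i-1}]=0$, and*

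$$e^{J_n(S)/n}\le\frac2{\alpha_0}\left(\frac1n\sum_{i=1}^n\langle\xi_i,N_i\rangle\right)\left(\frac1n\sum_{i=1}^n\langle\xi_i,R_i\rangle\right)-1.\tag{6}$$

*Proof.* Replacing $X_i$ by $R_i$ does not change the $i$th term of $J_n(S)$. Apply Lemma 1 with $\mathcal G=\mathcal G_{i-1}$ and $\mathcal A=\mathcal A_i$ to obtain $A_i$ and $B_i$. Let $\xi_i$ be the unit vector in the direction of $A_i/\|A_i\|+B_i/\|B_i\|$.

The $\xi_i$ are martingale differences for $(\mathcal G_i)$, so they are orthonormal. The numbers

$$r_i=\langle\xi_i,R_i\rangle=\langle\xi_i,A_i\rangle,\qquad s_i=\langle\xi_i,N_i\rangle=\langle\xi_i,B_i\rangle$$

are positive, and Lemma 2(i) gives $2r_is_i-\alpha_0=\|A_i\|\,\|B_i\|$. By Lemma 1, the $i$th term of $J_n(S)$ is at most

$$\log\Big(\frac{2r_is_i}{\alpha_0}-1\Big)=\log\frac2{\alpha_0}+\log\det\begin{pmatrix}r_i&\sqrt{\alpha_0/2}\\\sqrt{\alpha_0/2}&s_i\end{pmatrix}.$$

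These matrices are positive definite. Averaging over $i$ and using the concavity of $\log\det$ gives (6). ∎

The last lemma is the source of the hyperbolic cosine.

**Lemma 4.** *Let $\alpha,h\in H^\infty$ satisfy $h_0\ge\alpha_0>0$ and $|h|+|\alpha-h|\le1$. Put $\gamma=\sqrt{1-|\alpha|^2}$. Then*

$$\frac{2h_0}{\alpha_0}-1\le\cosh\left(-\log\alpha_0+\int\log(1+\gamma)\right).$$

*Proof.* Put $g=2h-\alpha$, and let $\ell_1(z)$ and $\ell_2(z)$ be the roots of $\ell^2-2g\ell+\alpha^2=0$.

At a fixed point of the circle, write $\ell_1=u^2$ and $\ell_2=v^2$, with signs chosen so that $uv=\alpha$. Then $g\pm\alpha=(u\pm v)^2/2$. The parallelogram law gives

$$|\ell_1|+|\ell_2|=|g+\alpha|+|g-\alpha|=2|h|+2|h-\alpha|\le2.$$

Also $|\ell_1\ell_2|=1-\gamma^2$. The modulus $x$ of either root therefore satisfies $x(2-x)\ge1-\gamma^2$, so $x\le1+\gamma$.

For each $m\ge1$, the sum $\ell_1^m+\ell_2^m$ is a polynomial in $g$ and $\alpha$, so it belongs to $H^\infty$. On the circle its modulus is at most $2(1+\gamma)^m$. At $z=0$ the roots are $\alpha_0e^{\pm\theta}$, where $\theta\ge0$ and $\cosh\theta=2h_0/\alpha_0-1$. By (2),

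$$m(\log\alpha_0+\theta)\le\log2+m\int\log(1+\gamma).$$

Divide by $m$ and let $m\to\infty$. ∎

Finally, for an orthonormal sequence $\xi$ and $|z|=1$, we write $\hat\xi(z)=n^{-1/2}\sum_{i=1}^n\xi_iz^i$. This is a unit vector. For two such sequences,

$$\langle\hat\xi(z),\hat N(z)\rangle=\frac1n\sum_{i,j=1}^n\langle\xi_i,N_j\rangle z^{i-j}.\tag{7}$$

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

All conditional entropies below lie between $H(X_i\mid X^{i-1},Y^{i-1})$ and $H(X_i)$, so they are finite.

Given a signal, let $b_i=p(\cdot\mid\mathcal A_i)$. Earlier bets are $\mathcal G_{i-1}$-measurable, and hence so is any $q_i$. Nonnegativity of relative entropy gives $-E\log q_i(X_i)\ge H(X_i\mid\mathcal G_{i-1})$, while $E\log b_i(X_i)=-H(X_i\mid\mathcal A_i)$. The gambler thus guarantees $J_n(S)$.

Conversely, given a betting strategy, take $S_i=b_i$, regarded as a random element of $L^1$. The track can choose $q_i=p(\cdot\mid\mathcal G_{i-1})$. Since $b_i$ is $\mathcal A_i$-measurable, $E\log b_i(X_i)\le-H(X_i\mid\mathcal A_i)$. The growth is then at most $J_n(S)$.

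For a signal on $n+m$ races, the first $n$ terms of $J_{n+m}$ sum to at most $V_n$. The remaining terms sum to at most the partial DI of the shifted signal $(S_1^{n+1},S_{n+2},\dots,S_{n+m})$, which is at most $V_m$ by stationarity. Thus $V_n$ is subadditive, and the limit exists.

Each term of $J_n$ is at most $H(X_i\mid X^{i-1})-H(X_i\mid X^{i-1},Y^{i-1})=\bar I$. The signal $S_i=Y^{i-1}$ gives $\bar V\ge\bar I_P$. ∎

### B. Proof of Proposition 2

Let $\alpha$ be the outer function with $|\alpha|^2=1/(1+f)$ and $\alpha_0>0$. Filtering $X$ by $\alpha$ gives its normalized linear innovations $R_i$. These are orthonormal and satisfy $\langle R_i,N_j\rangle=\alpha_{i-j}$. The gambler's information before race $i$ is $(Y,N^{i-1},U)$, so Lemma 3 applies.

For each $n$, choose a signal with $J_n\ge V_n-1$ and take $\xi_1,\dots,\xi_n$ from Lemma 3. When $j>i$, we have $\langle\xi_i,N_j\rangle=0$ and $\langle R_i,\xi_j\rangle=0$. By (7), the functions

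$$h^{(n)}=\langle\hat R,\hat\xi\rangle\langle\hat\xi,\hat N\rangle,\qquad\alpha^{(n)}=\langle\hat R,\hat N\rangle$$

are polynomials in $z$. Lemma 2(ii) gives $|h^{(n)}|+|\alpha^{(n)}-h^{(n)}|\le1$, and (6) reads $e^{J_n/n}\le2h_0^{(n)}/\alpha_0-1$.

The $\alpha^{(n)}$ are the Fejér means of $\alpha$, so they converge to $\alpha$ in $L^2$. Along a subsequence, $h^{(n)}$ converges weakly in $L^2$ to some $h\in H^\infty$. Closed convex constraints survive weak limits, so $|h|+|\alpha-h|\le1$. Also $1\le e^{\bar V}\le2h_0/\alpha_0-1$.

Apply Lemma 4. Since $\alpha$ is outer, the argument of the hyperbolic cosine is $\int\operatorname{artanh}\gamma=\int\operatorname{arsinh}\sqrt f$. ∎

### C. Proof of Proposition 3

For an arbitrary signal, apply Lemma 1 to race $i$ with $R=X_i$ and $\alpha_0=1$. Put $x_i=\|B_i\|^2\in(0,1]$.

The sum $\mu Y_{i-1}+N_i$ is $\mathcal G_i$-measurable. The mean squared error of $\mu Y_{i-1}$ given $\mathcal G_i$ therefore equals that of $N_i$, which is $1-x_i$. Up to $\mathcal G_i$-measurable terms, $X_{i+1}$ equals $\lambda\mu Y_{i-1}+\mu T_{i+1}+N_{i+1}$. Hence

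$$\|A_{i+1}\|^2=1+\mu^2+\lambda^2(1-x_i).$$

With $F(x)=x\big(1+\mu^2+\lambda^2(1-x)\big)$, Lemma 1 gives

$$J_n(S)\le\frac12\sum_{i=1}^n\log F(x_i)+\log\frac{\|A_1\|}{\|A_{n+1}\|},\tag{8}$$

with equality for Gaussian signals. The last term is bounded uniformly in $n$ and $S$. Maximizing $F$ over $(0,1]$ gives the claimed upper bound. In the first case this bound is $\bar I_P$, which Kelly betting attains.

In the second case the maximizer is $x^*=(1+\mu^2+\lambda^2)/(2\lambda^2)<1$. Stability forces $\mu\ne0$, so $F>1$ on $[x^*,1]$.

Let $S_i$ be $Y_{i-1}$ plus independent Gaussian noise. Then $1/x_i=\operatorname{Var}(X_i\mid\mathcal A_i)$, and the noise level can set this variance to any value in $[1,\|A_i\|^2)$. We can therefore make $x_i=x^*$ whenever $x^*\|A_i\|^2>1$. This condition then holds at the next race too, since $x^*\|A_{i+1}\|^2=F(x^*)>1$.

It remains to check the first race. Put $v=\|A_1\|^2$, which does not depend on the signal. For the constant signal, stationarity gives $\|A_i\|^2=v$ and $x_i=1/v$, so $F(1/v)=1$. Hence $1/v<x^*$, as required. Equality in (8) completes the proof. ∎

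## Appendix C: Proof of Theorems

### A. Proof of Theorem 1

Fix a signal, and let $\nu_i$ be the law of $Y_{i-1}$ given $\mathcal A_i$. By the Markov property, the law of $(Y_{i-1},X_i,X_{i+1})$ given $\mathcal A_i$ is that of $(Y_0,X_1,X_2)$ started from $(X_{i-1},\nu_i)$. Since $\bar I_P=H(X_2\mid X_1,X_0,Y_0)-H(X_1\mid X_0,Y_0)$, we obtain

$$H(X_{i+1}\mid\mathcal G_i)-H(X_i\mid\mathcal A_i)=\bar I_P+E\,\Delta(X_{i-1},\nu_i).$$

Summing over $i$ gives

$$\Big|J_n(S)-n\bar I_P-\sum_{i=1}^nE\,\Delta(X_{i-1},\nu_i)\Big|\le\log|\mathcal X|,\tag{9}$$

where $\mathcal X$ is the alphabet of $X$. If $\Delta\le0$ everywhere, then (9) and Proposition 1 give $\bar V=\bar I_P$.

Suppose instead that $\Delta(x,\nu)>0$ for some $x$ and $\nu$. Let $\delta>0$ be the smallest transition probability. At odd $i$, set $S_i=Y^{i-1}$. At even $i$, the law $\pi_i$ of $Y_{i-1}$ given $\mathcal G_{i-1}$ is then $p(\cdot\mid X_{i-1},X_{i-2},Y_{i-2})$, and all its entries are at least $\delta$.

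At even $i$, if $X_{i-1}=x$, let $S_i$ be a special symbol with probability $\delta\nu(Y_{i-1})/\pi_i(Y_{i-1})$, using a fresh coin. In all remaining cases set $S_i=Y_{i-1}$.

At each even time the special symbol occurs with probability $\delta P(X_0=x)$, and Bayes' rule then gives $\nu_i=\nu$. Otherwise $\nu_i$ is a point mass, for which $\Delta=0$. By (9),

$$\bar V\ge\bar I_P+\tfrac12\,\delta\,P(X_0=x)\,\Delta(x,\nu)>\bar I_P.\qquad∎$$

### B. Proof of Theorem 2

*Converse.* By (3), Lemma 3 applies. For each $n$, choose a signal with $J_n\ge V_n-1$, take the resulting $\xi_1,\dots,\xi_n$, and put

$$\phi^{(n)}=\langle\hat\xi,\hat N\rangle,\qquad\psi^{(n)}=\langle\hat\xi,\hat T\rangle.$$

The vectors $\hat N(z)$ and $\hat T(z)$ are orthonormal, so Bessel's inequality gives $|\phi^{(n)}|^2+|\psi^{(n)}|^2\le1$. Each $\xi_i$ is a function of $(N^i,T^{i+L},U)$. By (7), both $\phi^{(n)}$ and $z^L\psi^{(n)}$ are therefore polynomials.

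Pass to a subsequence along which $(\phi^{(n)},\psi^{(n)})$ converges weakly in $L^2$. The limit $(\phi,\psi)$ satisfies the first three conditions in (4). For each fixed $k$,

$$\phi_k=\lim\frac1n\sum_{i=1}^n\langle\xi_i,N_{i-k}\rangle,\qquad\psi_k=\lim\frac1n\sum_{i=1}^n\langle\xi_i,T_{i-k}\rangle,$$

because these averages differ from $\phi^{(n)}_k$ and $\psi^{(n)}_k$ by at most $|k|/n$.

Truncating (3) at $k=K$ changes $\langle\xi_i,R_{i+l}\rangle$ by at most $\big(\sum_{k>K}(\alpha_k^2+\beta_k^2)\big)^{1/2}$, uniformly in $i$ and $n$. For every integer $l$, it follows that

$$\lim\frac1n\sum_{i=1}^n\langle\xi_i,R_{i+l}\rangle=\sum_{k\ge0}\big(\alpha_k\phi_{k-l}+\beta_k\psi_{k-l}\big)=\rho_l.$$

For $l<0$, the variable $R_{i+l}$ is $\mathcal G_{i-1}$-measurable, so the left side vanishes. Thus $\rho\in H^\infty$ and $(\phi,\psi)\in\mathcal K_L$. Taking the limit in (6) gives

$$e^{\bar V_L}\le\frac{2\phi_0\rho_0}{\alpha_0}-1.\tag{10}$$

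*Achievability.* We give the construction for two-sided $\psi$, since Theorem 3 also needs it. Let $\phi\in H^\infty$ and $|\phi|^2+|\psi|^2\le1$. Use $U$ to generate a stationary Gaussian process $\zeta$ with spectral density $1-|\phi|^2-|\psi|^2$. Define

$$\xi_i=\sum_{k\ge0}\phi_kN_{i-k}+\sum_{k\in\mathbb Z}\psi_kT_{i-k}+\zeta_i,\qquad S_i=\xi_i-\frac{\phi_0}{\alpha_0}R_i.\tag{11}$$

Then $\xi$ is white with unit variance, and $\langle\xi_i,R_{i+l}\rangle=\rho_l$. Write

$$\Gamma(\phi,\psi)=I(R_0;S_0\mid R^{-1},S^{-1}).$$

The term $N_i$ cancels from $S_i$. If $z^L\psi\in H^\infty$, then $S_i$ is available before race $i$ with lookahead $L$. By Remark 1,

$$z^L\psi\in H^\infty\quad\Longrightarrow\quad\bar V_L\ge\Gamma(\phi,\psi).\tag{12}$$

Next suppose that $\rho\in H^\infty$, with no causality condition on $\psi$. Put $\mathcal G=\sigma(R^{-1},S^{-1})=\sigma(R^{-1},\xi^{-1})$ and $\mathcal A=\sigma(\mathcal G,S_0)$. The variable $N_0$ is independent of $(\mathcal A,R_0-\alpha_0N_0)$, so Lemma 1 holds with equality.

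Now $\xi_0$ is independent of $\mathcal G$ and measurable with respect to $(\mathcal A,R_0)$. Hence $\langle\xi_0,A\rangle=\rho_0$ and $\langle\xi_0,B\rangle=\phi_0$. Lemma 2(i) yields

$$\rho\in H^\infty\quad\Longrightarrow\quad e^{\Gamma(\phi,\psi)}=\frac{\|A\|\,\|B\|}{\alpha_0}\ge\frac{2\phi_0\rho_0}{\alpha_0}-1.\tag{13}$$

By (12) and (13), every point of $\mathcal K_L$ satisfies the reverse of (10). The point found in the converse is therefore a maximizer, and its signal (11) attains $\bar V_L$. ∎

### C. Proof of Theorem 3

Monotonicity follows from $\mathcal K_L\subset\mathcal K_{L+1}$. Put $\theta=\bar I+\int\log(1+\gamma)$.

*Upper bound.* Let $(\phi,\psi)$ be a maximizer in Theorem 2, and put $h=\phi\rho\in H^\infty$. Since $\bar V_L\ge0$, we have $h_0\ge\alpha_0$. At each point of the circle, apply Lemma 2(ii) to the unit vectors

$$u=(\alpha,\beta,0),\qquad v=(1,0,0),\qquad\xi=\big(\phi,\psi,\sqrt{1-|\phi|^2-|\psi|^2}\big).$$

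This gives $|h|+|\alpha-h|\le1$. Lemma 4 then gives $e^{\bar V_L}\le\cosh\theta$.

*An extremal pair.* Let $P$ be the outer function with $|P|^2=1+\gamma$ and $P_0>0$. Both $P$ and $1/P$ lie in $H^\infty$. Put $Q=\alpha/P\in H^\infty$, so that $|Q|^2=1-\gamma$. Let $\chi=\beta/|\beta|$, with $\chi=1$ where $\beta=0$. Define

$$\phi=\frac{P+Q}2,\qquad\psi=\chi\,\frac{\bar P-\bar Q}2.$$

These filters have real coefficients, and $|\phi|^2+|\psi|^2=(|P|^2+|Q|^2)/2=1$. Using $\alpha=PQ$,

$$\rho=\alpha\bar\phi+\beta\bar\psi=\frac{(1+\gamma)Q+(1-\gamma)P}2+\frac{\gamma(P-Q)}2=\frac{P+Q}2\in H^\infty.$$

Since $P_0/Q_0=P_0^2/\alpha_0=e^\theta$,

$$\frac{2\phi_0\rho_0}{\alpha_0}-1=\frac{P_0^2+Q_0^2}{2P_0Q_0}=\cosh\theta.\tag{14}$$

*Finite lookahead.* The filter $\psi$ may use arbitrarily distant future tips, so we approximate it. Fix $\kappa\in(0,1)$, and let $(\phi^{[L]},\psi^{[L]})$ be $\kappa$ times the Fejér mean of degree $L$ of $(\phi,\psi)$. Then:

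- $\phi^{[L]}$ and $z^L\psi^{[L]}$ are polynomials, and $\phi^{[L]}_0=\kappa\phi_0$;
- $|\phi^{[L]}|^2+|\psi^{[L]}|^2\le\kappa^2$, because the Fejér kernel is a probability density;
- $(\phi^{[L]},\psi^{[L]})\to(\kappa\phi,\kappa\psi)$ almost everywhere.

By (12), $\bar V_L\ge\Gamma(\phi^{[L]},\psi^{[L]})$. We claim that the right side tends to $\Gamma(\kappa\phi,\kappa\psi)$.

Let $\xi^{[L]}$ be the corresponding process in (11). The spectral density matrix of $(R,\xi^{[L]})$ has unit diagonal and off-diagonal entries of modulus at most $\kappa$. The covariance operator $C_L$ of $(R_{-k},\xi^{[L]}_{-k})_{k\ge0}$, acting on $\ell^2$, therefore has spectrum in $[1-\kappa,1+\kappa]$.

By dominated convergence, $C_L$ converges strongly to the operator $C$ associated with $(\kappa\phi,\kappa\psi)$. The identity $C_L^{-1}-C^{-1}=C_L^{-1}(C-C_L)C^{-1}$ shows that the inverses also converge strongly.

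The conditional covariance matrix of $(R_0,\xi_0^{[L]})$ given the past is the inverse of the leading $2\times2$ block of $C_L^{-1}$. It therefore converges to the corresponding positive definite matrix for $C$. The pair $(R_0,S_0)$ is obtained from $(R_0,\xi_0^{[L]})$ by an invertible linear map that does not depend on $L$. Gaussian mutual information is continuous on positive definite covariance matrices, which proves the claim.

Applying (13) to $(\kappa\phi,\kappa\psi)$ now gives

$$\lim_{L\to\infty}e^{\bar V_L}\ge\frac{2\kappa^2\phi_0\rho_0}{\alpha_0}-1.$$

Let $\kappa\to1$ and use (14). ∎
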